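# Optimal Memory for One-pass Fisher Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch online Discriminant Analysis (SoDA), due to Li, Zhong and Zheng, learns Fisher discriminant components in one pass from a sketch with $O(\ell)$ rows. Its main theorem claims a loss of order $1/\ell$ in the Fisher score. We show that the theorem needs a correction, and that the corrected rate can be beaten in the same memory. For $C$ classes in dimension $d$, let $\kappa$ be the total within-class variance divided by the smallest eigenvalue of the regularized within-class covariance matrix. For $\ell\ge\kappa$, we reduce the relative loss from $\kappa/\ell$ to $O\big((\kappa/\ell)^2+(\kappa/\ell)\sqrt{C/d}\big)$, for all discriminant components at once and with no eigengap assumption. For $\ell\le\kappa$, we reduce it to $O\big(\sqrt{\kappa/\ell}+\kappa/\sqrt{\ell d}\big)$. We also prove matching lower bounds. These determine, up to word length, the memory needed for both fine and coarse approximation, by randomized and by deterministic one-pass algorithms.

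## I. Introduction

Fisher discriminant analysis (FDA) finds directions in which the class means are far apart compared with the spread inside the classes. In applications such as person re-identification, labelled samples arrive one at a time and have too many features for a $d\times d$ covariance matrix to be stored.

Li, Zhong and Zheng [1] addressed this with SoDA, which stores the class means and a Frequent Directions sketch in $O((\ell+C)d)$ numbers. Their main result (Theorem 5) states that the learned $d\times k$ matrix $W$ has Fisher score
$$J(W)\ \ge\ \Big(\mu_1^{-1}+\frac{2kM}{s_0r_b\,\ell}\Big)^{-1}. \tag{1}$$
Here $\mu_1$ is the offline optimum, $M$ bounds the squared sample norms, and $s_0$ and $r_b$ are the smallest nonzero eigenvalue and the rank of the between-class covariance matrix.

However, (1) is false as stated (Sec. IV-B). After a standard change to the algorithm, known covariance bounds give $J(W)\ge\mu_1/(1+\kappa/\ell)$. Those covariance bounds are optimal for their memory [3], so a better rate has to come from somewhere else.

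In this paper, we combine Frequent Directions with a second, random sketch, and call the method Two-Sketch Discriminant Analysis (TSDA). For high accuracy, Frequent Directions only locates a subspace of dimension at most $C-1$, which costs a second-order error. The random sketch then ranks the directions inside that subspace. For low accuracy, the random sketch shortens the feature vectors first. The two savings in memory then multiply, while the two errors only add.

Our main result, Theorem 7, is that TSDA uses optimal memory. Table I gives the bounds.

**Table I.** Order of the memory needed to achieve $J(W)\ge\mu_1/(1+\varepsilon)$, where $r=\min\{d,\kappa/\varepsilon\}$. Upper bounds count real numbers and lower bounds count bits.

| Range | Deterministic | Randomized |
|---|---|---|
| $\varepsilon\le1$, $C=2$ | $d\min\{d,\kappa/\sqrt\varepsilon\}$ | $d\min\{d,\kappa/\sqrt\varepsilon\}$ |
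| $\varepsilon\le1$, $C\ge3$ | $d(C+r)$ | $d\big(C+\min\{d,\ \frac{\kappa}{\sqrt\varepsilon}+\frac{\kappa}{\varepsilon}\sqrt{C/d}\}\big)$ |
| $\varepsilon\ge1$ | $d(C+r)$ | $(d/\varepsilon+r)(C+r)$ |

Sec. II discusses earlier work. Sec. III describes TSDA and its cost, Sec. IV proves the upper and lower bounds, and Sec. V concludes. Standard tools are stated in the Appendix.

## II. Related Work

**Sketched discriminant analysis.** The randomized FDA solvers of [7], [8] reach high accuracy by returning to the data repeatedly. Durrant and Kabán [9] and Kabán [10] bound the classification error of randomly projected Fisher discriminants. The view of a random projection as a regularizer, which underlies Theorem 4, comes from that work. For the multi-class Fisher score in one pass, the best earlier worst-case guarantee we know is the first-order one implied by Frequent Directions [2], [3]. We record it as Theorem 1, adding the shrinkage back to the diagonal in the manner of [4].

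**TSDA vs. streaming regression.** Shi and Phillips [5] and Dickens [6] analyze Frequent Directions for ridge regression. Two-class FDA also amounts to one linear system, and our two-class upper bound is a close relative of their results. Theorem 2 is an application of the matrix Kantorovich inequality [11], whose scalar form was used for discriminant analysis by Bickel and Levina [12]. With three or more classes one must also choose among directions. This step produces the term $\sqrt{C/d}$ and the gap in the second row of Table I. Treating a dominant part separately and randomizing the remainder is a known idea [13], [14].

**Memory lower bounds.** Ghashami et al. [3] prove lower bounds for covariance approximation. Andoni et al. [15] distinguish sketches that answer every quadratic-form query from those that answer one fixed query. Dagan, Kur and Shamir [16] prove $\Omega(d^2)$ bounds for approximate null vectors, regression and linear separation, and combine projection with subsampling for the last of these. Their null-vector problem is the closest precedent for our Construction 2. None of these works treats the Fisher score or the dependence on the number of classes.

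## III. Two-Sketch Discriminant Analysis (TSDA)

Samples $x_1,\dots,x_N\in\mathbb R^d$ arrive in arbitrary order, with labels in $\{1,\dots,C\}$. Some labels may be unused. We fix a regularization parameter $\lambda\ge0$ and a sketch size $\ell\le d$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $c_0\ge1$ is the absolute constant in (A2).

### A. Estimating the Between-class Covariance Matrix

We maintain the count $N_c$ and mean $\mathbf m_c$ of each class, and the overall mean $\mathbf m_0$. These give the exact factorization
$$S_b=\sum_c\frac{N_c}{N}(\mathbf m_c-\mathbf m_0)(\mathbf m_c-\mathbf m_0)^T=HH^T,\qquad H\in\mathbb R^{d\times C}.$$
We write $q=\operatorname{rank}S_b\le C-1$ and assume $q\ge1$.

### B. Estimating the Within-class Covariance Matrix

Suppose the class of $x_i$ already has $n$ samples with mean $\mathbf m$. Put $\bar x_i=\sqrt{n/(n+1)}\,(x_i-\mathbf m)$, which is zero if $n=0$. By Welford's identity [17], the within-class covariance matrix is $S_w=\frac1N\sum_i\bar x_i\bar x_i^T$.

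We insert the $\bar x_i$ as rows of a buffer $B$ with $2\ell$ rows. When $B$ is full, let $\xi$ be its $(\ell+1)$-th singular value, or zero if there is none. We rotate $B$ to have orthogonal rows and replace each singular value $\sigma$ by $\sqrt{\max(\sigma^2-\xi^2,0)}$. At the end, let
$$F=B^TB/N,\qquad E=S_w-F,\qquad \Delta=\tfrac1N\textstyle\sum\xi^2,\qquad \tilde A=F+(\lambda+\Delta)I,$$
where the sum is over all shrinking steps.

### C. Dimension Reduction and Extraction of Components

TSDA has three modes. Each produces a basis matrix $P$ and a symmetric matrix $\hat A$, and the last step is common to all three.

**Algorithm 1 (TSDA).**

*Plain mode (deterministic).* Take $P=I$ and $\hat A=\tilde A$.

*Refined mode.*

1. Let $m=\ell d+3C$. Draw $\Phi\in\{\pm m^{-1/2}\}^{m\times d^2}$ with $12C$-wise independent uniform signs, and write $\Phi(T)=\Phi\operatorname{vec}(T)$.
2. During the pass, also accumulate $\sum_i\Phi(\bar x_i\bar x_i^T)$. At the end, compute $\Phi(E)=\Phi(S_w)-\Phi(F)$.
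3. Let $Q\in\mathbb R^{d\times q}$ be an orthonormal basis of the range of $\tilde A^{-1}H$.
4. Let $\hat E$ be the symmetric $q\times q$ matrix with $y^T\hat Ey=\langle\Phi(Qyy^TQ^T),\Phi(E)\rangle$ for all $y$.
5. Take $P=Q$ and $\hat A=Q^T(F+\lambda I)Q+\hat E+\zeta I$, where $\zeta=10c_0\Delta\sqrt{C/d}$.

*Projected mode, with a parameter $D\le d$.*

1. Draw $\Pi\in\{\pm D^{-1/2}\}^{D\times d}$ with $24D$-wise independent uniform signs.
2. Apply Secs. III-A and III-B only to the samples $\Pi x_i$. This gives $\Pi H$ and a sketch $F_\Pi$ of $\Pi S_w\Pi^T$. Also accumulate $\operatorname{tr}(\Pi S_w\Pi^T)$.
3. Take $P=\Pi^T$ and $\hat A=F_\Pi+\beta I$, where $\beta=\operatorname{tr}(\Pi S_w\Pi^T)/\ell+36c_0\lambda d/D$.

*Output.* Return $W=[Pu_1,\dots,Pu_k]$, where $u_1,\dots,u_k$ are leading $\hat A$-orthonormal generalized eigenvectors of $(P^TS_bP,\hat A)$. If $\hat A$ is not positive definite, the run fails.

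### D. Computational Complexity

The plain and refined modes store $O((\ell+C)d)$ numbers, and the projected mode stores $O((\ell+C)D)$. The signs are regenerated from a random polynomial over a binary field. Its $O(C)$ or $O(D)$ coefficients are included in these counts.

Extraction fits in the same memory. The required eigenvectors lie in the range of $\hat A^{-1}P^TH$, and the large inverses are applied by Woodbury's identity. (If $\lambda+\Delta=0$, the assumption $S_w+\lambda I\succ0$ made below forces $2\ell\ge d$, so $\tilde A$ can be stored.) As usual, the current sample is read-only and the output is write-only. All modes run in polynomial time.

## IV. Theoretical Analysis

### A. Fisher Discriminant Analysis

Let $A=S_w+\lambda I$, and assume that its smallest eigenvalue $\gamma$ is positive. Let $\kappa$ be any number with
$$\operatorname{tr}S_w\le\kappa\gamma. \tag{2}$$
If $\|x_i\|^2\le M$ for all $i$, as in [1], we may take $\kappa=M/\gamma$. The Fisher score is
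$$J(W)=\frac{\operatorname{tr}(W^TS_bW)}{\operatorname{tr}(W^TAW)}.$$
Let $\mu_1\ge\dots\ge\mu_q>0$ be the nonzero generalized eigenvalues of $(S_b,A)$. The maximum of $J$ is $\mu_1$, and one column suffices to attain it. For the upper bounds we therefore use a stronger notion that controls every component.

For $k\le q$, we call $W=[w_1,\dots,w_k]$ **$\alpha$-accurate** if its columns are independent and, for every $j\le k$, every nonzero $w\in\operatorname{span}(w_1,\dots,w_j)$ has $J(w)\ge\mu_j/\alpha$. In particular, $\mu_1/\alpha\le J(w_1)\le\mu_1$.

**Lemma 1.** *Suppose $\hat A\succ0$ and $\hat A\succeq P^TAP$. If the generalized eigenvalues of $(P^TS_bP,\hat A)$ satisfy $\hat\mu_j\ge\mu_j/\alpha$ for $j\le k$, then the output of Algorithm 1 is $\alpha$-accurate.*

*Proof.* Let $0\ne u\in\operatorname{span}(u_1,\dots,u_j)$ and $w=Pu$. Then $w^TS_bw\ge\hat\mu_j\,u^T\hat Au>0$, so $w\neq0$. Since $u^T\hat Au\ge w^TAw$, we get $J(w)\ge\hat\mu_j$. ∎

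### B. Relation between SoDA and the First-order Bound

The proof of (1) deduces $\|w\|^2\le1/(s_0r_b)$ from $w^TS_bw\le1$. This overlooks the component of $w$ in the null space of $S_b$, and the conclusion itself can fail.

To see this, take $d=2$, $\ell=k=1$ and $u=(\cos\theta,\sin\theta)^T$ for small $\theta>0$. Consider the stream $e_1,e_2,e_1,-e_2,u,-u,u,-u$, where the two copies of $e_1$ form one class and the rest form the other. SoDA sketches the raw samples and ends with $B^TB=4uu^T$. The true matrices and its estimate $\tilde S_w=B^TB/N-\mathbf m_0\mathbf m_0^T-S_b$ are
$$S_b=\tfrac3{16}e_1e_1^T,\qquad S_w=\tfrac12uu^T+\tfrac14e_2e_2^T,\qquad \tilde S_w=\tfrac12uu^T-\tfrac14e_1e_1^T.$$
The analysis in [1] omits dimension reduction and allows a common regularizer. Choose $\lambda=\sin^2\theta$, and put $w=(\frac12uu^T+\lambda I)^{-1}e_1$. Then $e_1^Tw\le3$ and $\|w\|\ge1/\sin\theta$. The first inequality shows that $\tilde S_w+\lambda I\succ0$, and by the Sherman–Morrison formula $w$ maximizes the sketched score. As $\theta\to0$, we have $A\to\operatorname{diag}(\frac12,\frac14)$ and so $J(w)\to0$. The right side of (1) tends to $3/40$.

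The following correct statement is our baseline. Put $\delta=\Delta/\gamma$. By (A1),
$$\delta\le\min_{0\le j<\ell}\frac{\sum_{i>j}\lambda_i(S_w)}{(\ell-j)\gamma}\le\frac\kappa\ell,\qquad\text{and }\delta=0\text{ if }\ell=d. \tag{3}$$

**Theorem 1.** *We have $A\preceq\tilde A\preceq(1+\delta)A$, and the plain mode is $(1+\delta)$-accurate.*

*Proof.* By (A1), $\tilde A-A=\Delta I-E$ lies between $0$ and $\Delta I\preceq\delta A$. The min–max principle gives $\hat\mu_j\ge\mu_j/(1+\delta)$, and Lemma 1 applies. ∎

### C. Relationship between the Fisher Scores of FDA and Those of the Sketched Subspace

Although $\tilde A$ has a first-order error, the range of $Q$ contains directions whose loss is of second order.

**Theorem 2.** *The generalized eigenvalues $\nu_1\ge\dots\ge\nu_q$ of $(Q^TS_bQ,Q^TAQ)$ satisfy $\nu_j\ge\mu_j/(1+\delta^2/4)$. In particular, for two classes the plain mode is $(1+\delta^2/4)$-accurate.*

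*Proof.* The $\mu_j$ are the nonzero eigenvalues of $H^TA^{-1}H$, and the $\nu_j$ are those of $K=H^TQ(Q^TAQ)^{-1}Q^TH$. Fix $y$ and put $h=Hy$. Then
$$y^TKy=\max_{z\in\operatorname{range}Q}\ (2h^Tz-z^TAz).$$
By Theorem 1, $T=A^{1/2}\tilde A^{-1}A^{1/2}$ has its spectrum in $[1/(1+\delta),1]$. With $a=2(1+\delta)/(2+\delta)$, it follows that $\|I-aT\|\le\delta/(2+\delta)$. Choose $z=a\tilde A^{-1}h$ and write $v=A^{-1/2}h$. Then
$$y^TKy\ge v^T\big(I-(I-aT)^2\big)v\ge\frac{4(1+\delta)}{(2+\delta)^2}\|v\|^2\ge\frac{y^TH^TA^{-1}Hy}{1+\delta^2/4}.$$
The min–max principle gives the first claim. For two classes, $Q$ has one column, and the plain mode returns a multiple of it. ∎

### D. How Well Does TSDA Optimize the Original Fisher Criterion?

With more classes, we must also estimate $A$ on the range of $Q$. This subspace is unknown during the pass, but it does not depend on $\Phi$.

**Theorem 3.** *For every stream, with probability at least $1-2^{-C}$, the refined mode with $k=q$ is $\alpha$-accurate for*
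$$\alpha=\Big(1+\frac{\delta^2}{4}\Big)\Big(1+20c_0\,\delta\sqrt{C/d}\Big).$$

*Proof.* Both $Q$ and $E$ are determined by the stream. By (A1), $\|E\|_F^2\le\|E\|\operatorname{tr}E\le2\ell\Delta^2$.

Fix a unit vector $y\in\mathbb R^q$, so that $Qyy^TQ^T$ has Frobenius norm one. By (A4) with $t=3C$, except with probability $2e^{-3C}$,
$$|y^T(\hat E-Q^TEQ)y|\le2c_0\sqrt{3C/m}\,\|E\|_F\le2\sqrt6\,c_0\Delta\sqrt{C/d}\le\zeta/2.$$
A union bound over a net gives $\|\hat E-Q^TEQ\|\le\zeta$, except with probability $2\cdot9^{C-1}e^{-3C}\le2^{-C}$. On this event,
$$Q^TAQ\preceq\hat A\preceq Q^TAQ+2\zeta I\preceq(1+2\zeta/\gamma)\,Q^TAQ.$$
Hence $\hat\mu_j\ge\nu_j/(1+2\zeta/\gamma)$. Theorem 2 and Lemma 1 finish the proof. ∎

We next treat memory budgets that are too small for a ratio close to one.

**Theorem 4.** *There are absolute constants $c_1,c_2$ with the following property. If $k\le q$ and $c_1k\le D\le d$, then with probability at least $3/4$ the projected mode is $\alpha$-accurate for*
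$$\alpha=1+c_2\Big(\frac{d+\kappa}{D}+\frac\kappa\ell\Big).$$

*Proof.* Let $c_1=512c_0^2$ and $p=\lfloor D/c_1\rfloor\ge k$. Write $A=A_1+A_2$, where $A_1$ is the spectral part of the $p$ largest eigenvalues. Then $\|A_2\|\le\operatorname{tr}A/p$.

Let $w_1^*,\dots,w_k^*$ be leading $A$-orthonormal generalized eigenvectors of $(S_b,A)$. Put $S_k=\sum_{i\le k}\mu_i(Aw_i^*)(Aw_i^*)^T$, so that $S_k\preceq S_b$. Let $V$ be an orthonormal basis of $\operatorname{range}A_1+\operatorname{range}S_k$. It has at most $2p$ columns.

For fixed $T\succeq0$ and a unit vector $u$, the quantity $u^T\Pi T\Pi^Tu$ is a quadratic form in the signs with matrix $(uu^T\otimes T)/D$. Apply (A2) with $t=6D$, the inequality $2\sqrt t\,\|T\|_F\le\operatorname{tr}T+t\|T\|$, and a net. Except with probability $(9e^{-6})^D<0.03$, this gives
$$\|\Pi T\Pi^T\|\le18c_0\big(\operatorname{tr}T/D+\|T\|\big). \tag{4}$$
We use (4) for $T=I$ and for $T=A_2$. By (A3) with $t=8p$ and a net, $V^T\Pi^T\Pi V\succeq I/2$ except with probability $(81e^{-8})^p<0.03$. By Markov's inequality, $\operatorname{tr}(\Pi S_w\Pi^T)\le10\operatorname{tr}S_w$ except with probability $0.1$. All four events hold with probability more than $3/4$, and we assume that they do.

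By (A1) and (4) for $T=I$,
$$\Pi A\Pi^T\preceq\hat A\preceq\Pi A\Pi^T+\beta I.$$
Also $\beta>0$, because $\lambda>0$ or $S_w\succ0$. Thus $\hat A\succ0$.

Fix $j\le k$. For $w\in\operatorname{span}(w_1^*,\dots,w_j^*)$, define
$$u=\Pi V(V^T\Pi^T\Pi V)^{-1}V^Tw.$$
Then $V^T\Pi^Tu=V^Tw$ and $\|u\|^2\le2\|w\|^2\le2w^TAw/\gamma$. The vectors $\Pi^Tu$ and $w$ therefore give the same values to the forms $S_k$ and $A_1$. It follows that
$$u^T\Pi S_b\Pi^Tu\ge w^TS_kw\ge\mu_j\,w^TAw,$$
$$u^T\hat Au\le w^TA_1w+\big(\|\Pi A_2\Pi^T\|+\beta\big)\|u\|^2\le\alpha\,w^TAw.$$
The last step uses $\|\Pi A_2\Pi^T\|+\beta=O(\operatorname{tr}A/D+\operatorname{tr}S_w/\ell)$ and $\operatorname{tr}A\le\gamma(\kappa+d)$.

The first of the two displayed bounds shows that $w\mapsto u$ is injective. The min–max principle now gives $\hat\mu_j\ge\mu_j/\alpha$, and Lemma 1 applies. ∎

### E. Can Any One-pass Algorithm Use Less Memory?

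Given $d$, $C\ge2$, $\kappa$ and $\varepsilon>0$, the **one-pass FDA problem** is the following. On any $\lambda$ and any stream satisfying (2), output a nonzero matrix $W$, with any number of columns, such that $J(W)\ge\mu_1/(1+\varepsilon)$. A randomized algorithm must succeed with probability $3/4$ on each fixed stream.

For a sufficiently large absolute constant $c_*$, we assume
$$d\ge c_*,\qquad\kappa\ge c_*\max\{\varepsilon,\sqrt\varepsilon\}. \tag{5}$$
Consider an algorithm that keeps $L$ bits between samples, with free access to random bits. We set $\lambda=1$ and $\eta=20\varepsilon$. For $S\succeq0$ and a matrix $H\ne0$, write
$$J_0(W)=\frac{\|H^TW\|_F^2}{\operatorname{tr}(W^T(I+S)W)},\qquad\mu_0=\max_WJ_0(W).$$

The first lemma turns the algorithm into a communication protocol. Its second case lets the receiver choose which stored class means become within-class variation.

**Lemma 2.** *Alice holds $G_1,\dots,G_g\succeq0$, each of rank at most $n$. Bob holds an index $\nu\le g$, a matrix $G'\succeq0$, and a matrix $H\ne0$ with $h\le C-1$ columns. The inputs range over a finite set, and $S=G_\nu+G'$ always has trace at most $\kappa$. Suppose $g=1$ or $gn+h+1\le C$.*

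*Then, with shared randomness and one $L$-bit message, Bob can find with probability at least $2/3$ a vector $w$ with $J_0(w)\ge\mu_0/(1+\eta)$. If the algorithm is deterministic, he can deterministically find $W$ with $J_0(W)\ge\mu_0/(1+2\varepsilon)$.*

*Proof.* Alice runs the algorithm on her samples and sends its state. Bob continues with his samples. The total length $N$ depends only on the parameters.

To add a matrix $\sum_{j=1}^db_jb_j^T$ to $S_w$, a player inserts the samples $\pm\sqrt{N/2}\,b_j$ into class 1, whose final mean is zero. Bob does this for $G'$. If $g=1$, Alice does it for $G_1$.

If $g>1$, Alice writes $G_i=\sum_{j=1}^nb_{ij}b_{ij}^T$ and puts each $\sqrt{2N}\,b_{ij}$ in a class of its own. Bob adds a zero sample to each of the $n$ classes with $i=\nu$. A class $\{x,0\}$ has scatter $xx^T/2$, and a singleton has none. In both cases $S_w=S$, so (2) holds.

Finally, Bob puts the columns of $\tau\sqrt N\,H(I-\mathbf 1\mathbf 1^T/N)^{-1/2}$ into $h$ new singleton classes. Then $S_b=\tau^2HH^T+O(\tau)$ as $\tau\to\infty$, with no error term when $g=1$. Since $A\succeq I$, the function $J/\tau^2$ converges uniformly to $J_0$. There are finitely many inputs, so one large $\tau$ makes every successful output satisfy $J_0(W)\ge\mu_0/(1+2\varepsilon)$.

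Given such a $W$, Bob picks a column $w$ with probability proportional to $\|H^Tw\|^2$. The variable $\mu_0/J_0(w)-1$ is nonnegative, and its mean is at most $\mu_0/J_0(W)-1\le2\varepsilon$. It is therefore at most $\eta$ with probability at least $0.9$, and $0.9\cdot\frac34>\frac23$. ∎

When $h\le2$, unless stated otherwise, we take $g=\max\{1,\lfloor(C-3)/n\rfloor\}$, so that
$$gn=\Omega(C+n). \tag{6}$$

The second lemma is a standard information bound in the style of [18].

**Lemma 3.** *Alice holds $n'$ independent uniform strings $s_i\in\{\pm1\}^p$ and sends $L$ bits. Given $i$, Bob outputs $v_i$ with $\|v_i\|\le1$.*

*(a) If $\Pr[\langle v_i,s_i\rangle\ge0.9\sqrt p\,]\ge0.6$ for every $i$, then $L=\Omega(n'p)$.*

*(b) If $\theta\ge8$ and $\Pr[\langle v_i,s_i\rangle^2\ge\theta]\ge0.6$ for every $i$, then $L=\Omega(n'\theta)$.*

*Proof.* Let $I_i$ be the mutual information of $s_i$ and $v_i$, in nats. Independence and data processing give $\sum_iI_i\le L$. For fixed $v$ with $\|v\|\le1$ and uniform $s$, we have $\mathbb Ee^{b\langle v,s\rangle}\le e^{b^2/2}$. The Donsker–Varadhan inequality therefore gives, for $b>0$,
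$$b\,\mathbb E\langle v_i,s_i\rangle\le I_i+b^2/2,\qquad b\,\mathbb E|\langle v_i,s_i\rangle|\le I_i+b^2/2+\ln2.$$
In (a), the first expectation is at least $0.14\sqrt p$, so $I_i\ge0.009p$. In (b), the second is at least $0.6\sqrt\theta$, so $I_i\ge0.18\theta-\ln2\ge0.09\theta$. ∎

All our constructions use matrices $U\in\{\pm p^{-1/2}\}^{n\times p}$ with $n\le p\le d/2$. The rows $u_1,\dots,u_n$ of $U$ are unit vectors. For uniform $U$, Hoeffding's inequality and two nets give
$$\Pr[\|U\|>10]\le81^pe^{-25p/2}<0.01. \tag{7}$$
We write $w=(a,v)\in\mathbb R^n\times\mathbb R^p$. The remaining coordinates only increase the denominator of $J_0$, so Bob discards them. Let $R_U$ be the matrix of the form $\|a-Uv\|^2$. It has rank $n$ and trace $2n$. Assumption (5) ensures $n\ge1$ in each construction.

**Theorem 5.** *Under (5), every randomized algorithm for one-pass FDA has*
$$L=\Omega\Big(d\Big(C+\min\Big\{d,\ \frac\kappa{\sqrt\varepsilon}+\frac\kappa\varepsilon\sqrt{\frac{C-2}d}\Big\}\Big)\Big)\quad\text{if }\varepsilon\le1,$$
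*and $L=\Omega\big((d/\varepsilon+r)(C+r)\big)$ if $\varepsilon\ge1$.*

*Proof.* Alice draws $g$ independent uniform matrices and builds one matrix $G$ from each. Let $U$ be the one selected by Bob's index $\nu$. We work on the event that $\|U\|\le10$ and Bob obtains the vector $w$ of Lemma 2. Even after excluding one more event about $U$ of probability $0.01$, this has probability more than $0.6$.

*Construction 1: the output reveals a row.* Take $p=\lfloor d/2\rfloor$ and $n=\min\{p,\lfloor\kappa/(2\sigma)\rfloor\}$, with $\sigma$ chosen below. Let $G=\sigma R_U$, $G'=0$ and $H=e_i$, where $i\le n$ is the row that Bob wants.

Scale $w$ so that $a_i=1$. Let $\rho=|u_i^Tv|/\|v\|$, with $\rho=0$ if $v=0$. Then
$$1/J_0(w)\ge1+\|v\|^2+\sigma(1-u_i^Tv)^2\ge1+\frac{\sigma}{1+\sigma\rho^2}.$$
For comparison, consider the vector with $v=xu_i$, $a_i=1$ and $a_j=u_j^Tv$ for $j\ne i$. Its inverse score is $1+x^2\|Uu_i\|^2+\sigma(1-x)^2$. Using $\|Uu_i\|^2\le100$ and minimizing over $x$, we obtain
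$$1+\frac\sigma{1+\sigma\rho^2}\le(1+\eta)\Big(1+\frac{\sigma}{1+\sigma/100}\Big). \tag{8}$$

If $\eta\le1/625$, choose $\sigma=25\sqrt\eta\le1$. If we had $\rho^2\le1/200$, the left fraction in (8) would exceed the right one by at least $\sigma^2/204>2\eta$, contradicting (8). So $\rho^2>1/200$.

If $\eta>1/625$, choose $\sigma=202(1+\eta)$. The right side of (8) is then at most $\sigma/2$, so $\rho^2\ge1/\sigma$.

Apply Lemma 3(b) to the $gn$ rows, with Bob answering $v/\|v\|$, and use (6). For $\varepsilon\le1$ we have $\sigma=\Theta(\sqrt\varepsilon)$ and $\rho^2=\Omega(1)$, so
$$L=\Omega\big(d(C+\min\{d,\kappa/\sqrt\varepsilon\})\big). \tag{9}$$
For $\varepsilon\ge1$ we have $\sigma=\Theta(\varepsilon)$, so $L=\Omega((C+r)d/\varepsilon)$ provided that $p\ge8\sigma$.

*Construction 2: the output is nearly a null vector.* Let $\varepsilon\ge1$ and $\sigma=2000(1+\eta)$. Take $p=n=\min\{\lfloor d/2\rfloor,\lfloor\kappa/(3\sigma)\rfloor\}=\Theta(r)$, and set
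$$w^TGw=\sigma\|v-U^Ta\|^2,\qquad w^TG'w=\sigma\sum_{j\ne i}a_j^2,\qquad H=e_i.$$
The vector $(e_i,u_i)$ has score $1/2$. After scaling to $a_i=1$, Bob's vector therefore satisfies
$$\|v-U^Ta\|^2+\|a-e_i\|^2\le2(1+\eta)/\sigma=0.001.$$
Hence $\|v-u_i\|^2\le(\|v-U^Ta\|+10\|a-e_i\|)^2\le0.101$, which gives $u_i^Tv/\|v\|\ge0.9$. Lemma 3(a) and (6) yield $L=\Omega((C+r)r)$.

If $p<8\sigma$ in Construction 1, then $d/\varepsilon=O(1)=O(r)$, and the present bound covers that case. This proves the theorem for $\varepsilon\ge1$.

*Construction 3: the choice among directions reveals a block.* Let $\varepsilon\le1$ and $f=C-2\ge1$, and put $c=(4000c_0)^{-2}$. If $f>cd/4$, then (9) already gives $\Omega(Cd+d^2)$. Otherwise set
$$p=f\lfloor d/(2f)\rfloor\ge d/4,\qquad\sigma=25\eta\sqrt{p/f}.$$
It remains to show $L=\Omega(d\min\{d,\kappa/\sigma\})$. This follows from (9) if $\sigma>\sqrt\varepsilon/202$, so assume $\sigma\le\sqrt\varepsilon/202$.

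Take $g=1$, $G'=0$ and $n=\min\{\lfloor cp\rfloor,\lfloor\kappa/(4\sigma)\rfloor\}$. If $\|U\|\le10$, then $\|\sigma R_U\|\le1/2$, and Alice uses
$$G=(I-\sigma R_U)^{-1}-I.$$
This satisfies $0\preceq G\preceq2\sigma R_U$, so $\operatorname{tr}G\le\kappa$. If $\|U\|>10$, she uses $G=0$.

Split the columns of $U$ into blocks of size $f$. Bob wants the entries of row $i$ in block $\mathcal T$. He gives $H$ the $C-1$ columns $e_i/\sqrt{1-\sigma}$ and $e_{n+j}/\sqrt{1-\sigma n/p}$ for $j\in\mathcal T$. Let $s$ be the restriction of $u_i$ to $\mathcal T$, scaled to unit length. Then
$$\Gamma:=H^T(I+G)^{-1}H=I+\begin{pmatrix}0&b\,s^T\\ b\,s&Y\end{pmatrix},\qquad Y=-\frac{\sigma\,(U_{\mathcal T}^TU_{\mathcal T}-\frac npI)}{1-\sigma n/p},$$
where $25\eta=\sigma\sqrt{f/p}\le b\le1$.

Apply (A2) with $t=7f$ and a net. Since $n,f\le cp$, except with probability $0.01$ we have
$$\|Y\|\le4c_0\sigma\big(\sqrt{7fn}+7f\big)/p\le40c_0\sqrt c\;b=0.01b.$$
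Thus $\mu_0=\lambda_{\max}(\Gamma)\ge1+0.99b$.

Bob computes $y=(y_0,y')=H^Tw/\|H^Tw\|$. Cauchy–Schwarz gives $J_0(w)\le y^T\Gamma y$, so
$$1+0.99b-2\eta\le J_0(w)\le1+b\,\langle2y_0y',s\rangle+0.01b.$$
Therefore $\langle2y_0y',s\rangle\ge0.9$, while $\|2y_0y'\|\le1$. Lemma 3(a), applied to $np/f$ strings of length $f$, gives $L=\Omega(np)$, as required. ∎

A deterministic algorithm must also succeed when Bob's input is chosen to exploit a collision of memory states.

**Theorem 6.** *Under (5), if $C\ge3$ or $\varepsilon\ge1$, every deterministic algorithm for one-pass FDA has $L=\Omega(d(C+r))$.*

*Proof.* Take $\sigma=5000\varepsilon$, $p=\lfloor d/2\rfloor$ and $n=\min\{p,\lfloor\kappa/(2\sigma)\rfloor\}=\Theta(r)$. Among the matrices with $\|U\|\le10$, choose a maximal family $\mathcal U$ whose members pairwise differ in at least $np/4$ entries. A Hamming ball of that radius has measure at most $e^{-np/8}$, so (7) gives $|\mathcal U|\ge0.99e^{np/8}$.

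Alice holds $g$ members of $\mathcal U$ and uses $G=\sigma R_U$ for each. Bob uses $G'=0$. By (6), it suffices to show that different tuples produce different messages.

Suppose two tuples produce the same message and have $U\ne U'$ in position $\nu$. Some row $i$ then has $u_i^Tu_i'\le1/2$. Put
$$A=I+\sigma R_U,\qquad A'=I+\sigma R_{U'},\qquad\bar A=(A+A')/2.$$
The vector $z=(Uu_i,u_i)$ has $R_Uz=0$, $\|z\|^2\le101$ and $z^TR_{U'}z\ge1/4$. Hence
$$z^T\bar Az\ge(1+\sigma/808)\,z^TAz\ge(1+6\varepsilon)\,z^TAz.$$
The same holds for $z'=(U'u_i',u_i')$ with $A'$ in place of $A$.

Bob takes $H=\bar A^{1/2}Z$, where $Z$ has orthonormal columns chosen as follows.

- If $C\ge3$, then $Z$ is a basis of the span of $\bar A^{1/2}z$ and $\bar A^{1/2}z'$. Both instances have $\mu_0\ge1+6\varepsilon$.
- If $C=2$ and $\varepsilon\ge1$, then $Z$ is a unit vector at an angle of at most $45^\circ$ to the lines through these two vectors. Both instances have $\mu_0\ge(1+6\varepsilon)/2$.

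In either case $\mu_0>1+2\varepsilon$. By Lemma 2, the common output $W$ has score greater than one in both instances. But $HH^T\preceq\bar A$, so $\|H^TW\|_F^2$ is at most the average of the two denominators. This is a contradiction. ∎

**Theorem 7 (main theorem).** *Under (5), each entry of Table I is, up to an absolute constant factor, both a sufficient number of stored real numbers and a necessary number of bits for one-pass FDA.*

*Proof.* Theorems 5 and 6 give the lower bounds. For the upper bounds, we output the first column produced by TSDA. We round all sizes up, cap $\ell$ at $d$, and use (3).

The plain mode with $\ell=\kappa/\varepsilon$ uses $O(d(C+r))$ numbers and succeeds by Theorem 1. For two classes, $\ell=\kappa/\sqrt\varepsilon$ suffices by Theorem 2. For $\varepsilon\le1$ and $C\ge3$, Theorem 3 applies with $\ell$ a large constant multiple of $\kappa/\sqrt\varepsilon+(\kappa/\varepsilon)\sqrt{C/d}$.

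For $\varepsilon\ge1$, let $c_3=\max\{c_1,2c_2\}$, $D=\lceil c_3(d+\kappa)/\varepsilon\rceil$ and $\ell=\lceil c_3\kappa/\varepsilon\rceil$. If $D\le d$, then $r=\kappa/\varepsilon$, and Theorem 4 gives ratio $1+\varepsilon$ with $O((d/\varepsilon+r)(C+r))$ numbers. If $D>d$, then $d=O(d/\varepsilon+r)$, and the plain mode already meets the bound. ∎

### F. Discussion

*1) TSDA vs. SoDA.* Fix the memory $O((\ell+C)d)$ of SoDA, with $\ell$ above an absolute constant. The corrected first-order bound is $\mu_1/J-1\le\kappa/\ell$. Theorems 3 and 7 give
$$\frac{\mu_1}{J}-1=\begin{cases}O\big(\kappa^2/\ell^2+(\kappa/\ell)\sqrt{C/d}\,\big),&\ell\ge\kappa,\\ O\big(\sqrt{\kappa/\ell}+\kappa/\sqrt{\ell d}\,\big),&\ell\le\kappa.\end{cases}$$
The second line comes from choosing $\varepsilon=\sqrt{\kappa(d+\kappa)/(\ell d)}$. In high dimension, a small loss is thus squared, and a large loss is replaced by its square root. For $\lambda=0$ we always have $\kappa\ge d$, and the second line gains a factor of order $\sqrt{d/\ell}$. By Theorem 6, no deterministic algorithm improves the first-order rate for $C\ge3$.

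*2) Bounded samples.* Condition (2) is weaker than the norm bound assumed in [1]. When $g=1$, the streams of Lemma 2 can also be made to satisfy $\|x_i\|^2\le3\kappa$. To do so, split each matrix into $d$ rank-one terms of equal trace, which the Schur–Horn theorem allows, and take $\tau$ small. Here $N\le5d$, so the bound follows. Our lower bounds therefore also hold for bounded samples, except for the additive $C$ in the factors $(C+\cdots)$, whose proof uses distant class means.

*3) Limitations.* As in [3], the upper bounds count real numbers and the lower bounds count bits. We give no rounding analysis. The refined mode is designed for memory, and a direct implementation evaluates $O(md^2)$ signs per sample, which is much slower than SoDA. The guarantees concern the Fisher score on the observed stream. We report no recognition experiments.

## V. Conclusion

We have corrected the Fisher-score bound for sketched online discriminant analysis and improved its rate at both high and low accuracy. The resulting memory bounds are optimal, up to word length, in the dimension, the number of classes, the variance parameter and the accuracy. With three or more classes, randomization is necessary for the improvement. It remains open whether the bound of Theorem 3 can be reached with the update time of Frequent Directions.

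## Appendix

**Matrix sketch.** The sketch of Sec. III-B satisfies the following bounds [2], [3], with eigenvalues in decreasing order:
$$0\preceq E\preceq\Delta I,\qquad\ell\Delta\le\operatorname{tr}E\le2\ell\Delta,\qquad(\ell-j)\Delta\le\sum_{i>j}\lambda_i(S_w)\quad(0\le j<\ell). \tag{A1}$$
Indeed, each shrinking step removes a positive semidefinite matrix of norm at most $\xi^2$ and trace between $\ell\xi^2$ and $2\ell\xi^2$. Summing gives the first two statements. For the third, evaluate $\operatorname{tr}E$ in an eigenbasis of $S_w$. Use $E\preceq\Delta I$ on the first $j$ vectors and $E\preceq S_w$ on the rest.

**Random signs.** There is an absolute constant $c_0\ge1$ with the following property. For an integer $t\ge1$, a symmetric matrix $T$, and a vector $s$ of $4t$-wise independent uniform signs,
$$\Pr\Big[\,|s^TTs-\operatorname{tr}T|>c_0\big(\sqrt t\,\|T\|_F+t\|T\|\big)\Big]\le e^{-t}. \tag{A2}$$
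This is the Hanson–Wright inequality [19], applied through the $2t$-th moment. That moment involves only $4t$ signs at a time, as exploited in [20].

Let $\Phi$ have $m\ge t$ rows of such signs, scaled by $m^{-1/2}$. Taking $T=(I_m\otimes xx^T)/m$ shows that, for fixed $x$ and except with probability $e^{-t}$,
$$\big|\|\Phi x\|^2-\|x\|^2\big|\le2c_0\sqrt{t/m}\,\|x\|^2. \tag{A3}$$
Polarization then shows that, for fixed $x,x'$ and except with probability $2e^{-t}$,
$$|\langle\Phi x,\Phi x'\rangle-\langle x,x'\rangle|\le2c_0\sqrt{t/m}\,\|x\|\|x'\|. \tag{A4}$$

**Nets.** The unit sphere of $\mathbb R^n$ has a $\frac14$-net with at most $9^n$ points. A symmetric matrix satisfies $\|T\|\le2\max|y^TTy|$ over such a net. A rectangular matrix satisfies $\|U\|\le2\max x^TUy$ over two such nets [21, Ch. 4].
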